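# A SHORT PROOF THAT THE ENVELOPE PROCEDURE GUARANTEES PROBABLY APPROXIMATELY CORRECT SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Ranking and Selection (R&S) procedure uses simulation output to choose one of finitely many systems. It offers a probably approximately correct (PAC) guarantee if, whatever the true means, its choice is nearly best with a prescribed probability. We give a short, self-contained proof of this guarantee for the Envelope Procedure (EP) of Ma and Henderson, with the original constants and for every admissible choice of parameters. The original analysis uses an induction on conditioned random walks and the theory of stochastic orders to show that the procedure can be set up. We replace that analysis with one moment bound, and express the rest of the argument through a single maximum and a single pathwise inequality. Separately, we show that this inequality gives the exact worst-case PAC when batch sizes may vary.

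## 1 INTRODUCTION

When competing designs can be evaluated only by stochastic simulation, one must decide when the evidence is strong enough to stop and choose. Frequentist Ranking and Selection (R&S) procedures make this decision while controlling the chance of a poor choice. The Envelope Procedure (EP) of Ma and Henderson (2017) maintains a confidence interval for each system. It stops when no rival's upper limit exceeds the leader's lower limit by more than a tolerance $\delta$. Their Theorem 1 states that the EP terminates and makes a probably approximately correct (PAC) selection.

Arguments based on simultaneous confidence intervals are standard for best-arm problems, e.g., Even-Dar, Mannor, and Mansour (2006), Kalyanakrishnan et al. (2012), and Gabillon, Ghavamzadeh, and Lazaric (2012). Eckman and Henderson (2018) review methods for proving such guarantees in R&S. The EP is studied further in the thesis of Ma (2018), and Zhao and Eckman (2026) use its envelopes for screening. The simplest earlier argument we know for the EP is the one sketched by Ma and Henderson (2017), and we compare against it. We have not consulted the full text of the thesis.

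A feature of the EP is that the width parameter $\eta$ and the sample limit $N$ constrain each other, so the procedure is defined only if both constraints can be met. This is the most technical part of the original analysis (Lemma 1 and Proposition 1 there). It uses an induction on the conditional law of a random walk, two results on stochastic orders, a normal tail estimate and a Taylor expansion.

In this paper we remove all of those ingredients. Our proof needs only independence, Markov's inequality and a union bound over sample sizes, a device borrowed from the best-arm literature above. The substantive simplification lies in this part. Once $\eta$ and $N$ are given, our argument is a compact, complete form of Ma and Henderson's idea of controlling one tail per system, and we do not claim that idea as new.

The paper proceeds as follows. § 2 fixes notation. We recall the EP in § 3.1 and give the entire proof in § 3.2, then comment on sampling rules in § 3.3 and on parameters in § 3.4. § 4 shows that the bound is tight, and § 5 concludes.

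## 2 PROBLEM FORMULATION

There are $k\ge2$ systems. The outputs $X_{ij}$, $1\le i\le k$, $j\ge1$, are mutually independent, and $X_{ij}\sim\mathcal N(\mu_i,\sigma_i^2)$. The variances are positive and known, and need not be equal. For the analysis only, we label the systems so that $\mu_k$ is a largest mean. Let $\bar X_i(n)$ be the average of $X_{i1},\ldots,X_{in}$.

Fix $\delta>0$ and $1/k<1-\alpha<1$. The selected system $I^*$ is *good* if $\mu_{I^*}\ge\mu_k-\delta$, and the PAC guarantee is the requirement that

$$\text{PAC}=\mathbb P(\mu_{I^*}\ge\mu_k-\delta)\ge1-\alpha$$

for all values of the means. Throughout, $(W_n)$ denotes a random walk with independent standard normal increments.

## 3 THE ENVELOPE PROCEDURE

We first state the procedure and then prove its validity. Nothing after § 3.2 is used in the proof.

### 3.1 The Procedure

At any iteration, let $n_i$ be the number of samples taken so far from System $i$. Write $\bar X_i=\bar X_i(n_i)$ for its sample mean and $w_i=\eta\sigma_i/\sqrt{n_i}$ for the half-width of its interval. The initial sample size $n_0\ge1$ is an input.

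**Envelope Procedure**

1. **Setup.** Put $a=1-(1-\alpha)^{1/k}$ and $c=2\max_i\sigma_i/\delta$. Choose any $\eta>0$ and integer $N\ge n_0$ with

$$\mathbb P\left(W_n\le\eta\sqrt n\ \text{ for } n=1,\ldots,N\right)\ge1-a, \tag{1}$$

$$c\eta\le\sqrt N. \tag{2}$$

   We call such a pair *admissible*.

2. **Initialization.** Sample every system $n_0$ times.

3. **Stopping Rule.** Let $i^*$ be any maximizer of $\bar X_i$. Proceed to Step 5 if

$$\bar X_{i^*}-\bar X_j\ge w_{i^*}+w_j-\delta\quad\text{for every } j\ne i^*. \tag{3}$$

4. **Sampling.** Draw a nonempty batch of samples, allocated by the sampling rule subject to $n_i\le N$ for all $i$. Return to Step 3.

5. **Termination.** Output $I^*=i^*$.

Conditions (1)–(3) are those of Ma and Henderson (2017), rearranged. The constraint in Step 4 expresses their definition of $N$ as the most samples any one system may receive; see § 3.3. The sampling rule may otherwise depend on the data in any way. In particular, it may use batches of a fixed size $B$, as they do, with the last batch shortened if fewer than $B$ samples remain available.

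### 3.2 Probabilistic Guarantee

**Theorem 1** *Admissible pairs $(\eta,N)$ exist. For every admissible pair and every sampling rule as in Step 4, the EP stops after at most $kN$ samples, and $\mathbb P(\mu_{I^*}\ge\mu_k-\delta)\ge1-\alpha$.*

*Proof.* **Existence.** Take an integer $N\ge\max(n_0,3c^4/a)$ and let $\eta=\sqrt N/c$, so that (2) holds. Each $W_n/\sqrt n$ has fourth moment 3. By Markov's inequality and the union bound, the event in (1) fails with probability at most $3N/\eta^4=3c^4/N\le a$.

**Termination.** Now let $(\eta,N)$ be any admissible pair. If every $n_i$ equals $N$, then every $w_i\le\delta/2$ by (2), so (3) holds because its left side is nonnegative. Until then, each iteration either stops or adds a sample. The EP therefore stops within $kN$ samples.

**Selection.** Standardize the errors, reversing the sign for System $k$:

$$Z_i(n)=\frac{\bar X_i(n)-\mu_i}{\sigma_i/\sqrt n}\quad(i<k),\qquad Z_k(n)=\frac{\mu_k-\bar X_k(n)}{\sigma_k/\sqrt n},\qquad T=\max_{i\le k,\;n\le N}Z_i(n).$$

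The sequences $Z_1,\ldots,Z_k$ are independent copies of $(W_n/\sqrt n)$, so (1) gives $\mathbb P(T\le\eta)\ge(1-a)^k=1-\alpha$. If the EP selects $i\ne k$, then (3) with $j=k$ gives, at termination,

$$\mu_k-\mu_i=\bar X_k-\bar X_i+\frac{w_iZ_i(n_i)+w_kZ_k(n_k)}{\eta}\le\delta+\left(\frac T\eta-1\right)(w_i+w_k). \tag{4}$$

Hence the selection is good whenever $T\le\eta$. □

The variable $T$ is defined from the first $N$ outputs of every system, whether or not the procedure observes them. Its distribution is therefore unaffected by adaptive sampling.

### 3.3 The Sampling Rule

The original sketch attributes to (2) the fact that the EP stops before any sample size exceeds $N$. However, (2) forces a stop only when *all* sample sizes have reached $N$. We therefore state the limit as part of Step 4.

Some such condition is necessary, since the theorem is false for unrestricted rules. Take two standard normal systems, $n_0=1$, and an admissible pair with $\eta>\delta+3$, which the proof supplies for large $N$. Suppose that the rule samples only System 1. Since

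$$\sum_{n\ge1}\mathbb P(|\bar X_1(n)|>2)\le\sum_{n\ge1}\frac{3}{16n^2}<1,$$

there is positive probability that $|X_{21}|\le1$ and $|\bar X_1(n)|\le2$ for all $n$. On this event the left side of (3) is at most 3 and the right side exceeds $\eta-\delta>3$, so the procedure never stops.

Theorem 1 covers every rule that respects the limit, whether automatically or by enforcement. This includes the greedy rule of Ma and Henderson (2017) when its allocations are constrained by $n_i\le N$. If an implementation ignores the limit, (4) still shows that the probability of stopping within the limit at a system that is not good is at most $\alpha$. Neither our proof nor the original sketch treats runs that go beyond the limit.

### 3.4 On Choosing the Parameters $\eta$ and $N$

We used the fourth moment for brevity, and the resulting pair is large. This does not weaken Theorem 1, which applies equally to the smallest admissible $\eta$.

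The same union bound also gives a smaller pair in closed form. Let

$$C=\max(n_0,\lceil c^2\rceil),\qquad m=\lceil4\log(2C/a)\rceil,\qquad \eta=\sqrt m,\qquad N=Cm.$$

Then $N\ge n_0$ and (2) holds. Using $\mathbb P(W_n>\eta\sqrt n)\le e^{-\eta^2/2}$ and $me^{-m/4}\le4/e<2$, the event in (1) fails with probability at most $Cme^{-m/2}\le2Ce^{-m/4}\le a$.

## 4 TIGHTNESS OF THE GUARANTEE

In the experiments of Ma and Henderson (2017), the EP far exceeds its nominal PAC. One might therefore hope that an estimate cruder than (4) would prove Theorem 1. We show that, over the rules allowed in Step 4, there is no such slack. The example uses batches of varying size and says nothing about the greedy rule.

We need one classical result. Let

$$M_N=\max_{n\le N}\frac{W_n}{\sqrt n},\qquad u_N=\sqrt{2\log\log N},\qquad v_N=u_N^2+\tfrac12\log\log\log N-\tfrac12\log(4\pi).$$

Darling and Erdős (1956) proved that, for every real $x$,

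$$\lim_{N\to\infty}\mathbb P(u_NM_N-v_N\le x)=\exp(-e^{-x}). \tag{5}$$

**Proposition 1** *Fix $k$ and $\alpha$. There is a sequence of tolerances, configurations, admissible pairs and sampling rules along which $\mathrm{PAC}\to1-\alpha$.*

*Proof.* For large $N$, choose $\eta$ with $\mathbb P(M_N\le\eta)=1-a$. Set $n_0=1$, $\sigma_i=1$ and $\delta=2\eta/\sqrt N$, so that $(\eta,N)$ is admissible. Let $\mu_k=0$ and $\mu_i=-2\delta$ for $i<k$, so that only System $k$ is good. Put $L=\lfloor N/\log N\rfloor$ and $\eta'=\eta+4\delta\sqrt L$.

The rule, which has these constants built in, samples each system once per iteration until the first $n\le L$ at which $Z_i(n)>\eta'$ for some $i$. It then freezes one such System $i$ and brings all the others to $N$ samples in one batch. If there is no such $n$, or if the EP still has not stopped, it brings every system to $N$.

By (5), $u_N\eta-v_N$ converges to the solution $x$ of $\exp(-e^{-x})=1-a$. Hence $\eta/u_N\to1$, and $M_N/\eta\to1$ in probability. Since $\log\log N-\log\log L\to0$, both $v_N-v_L$ and $(u_N-u_L)\eta$ tend to 0. Also $0\le u_L(\eta'-\eta)\le8u_N\eta/\sqrt{\log N}\to0$. Thus $u_L\eta'-v_L\to x$, and (5) gives $\mathbb P(M_L\le\eta')\to1-a$. By independence, the event

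$$E=\{Z_i(n)>\eta'\text{ for some } i\le k,\ n\le L\}$$

has probability tending to $\alpha$.

The sequence $-(Z_1+Z_k)/\sqrt2$ is a copy of $(W_n/\sqrt n)$. Since $\sqrt2<3/2$ and $\eta\to\infty$, the event

$$G=\{|Z_j(N)|\le\eta\text{ for all } j\}\cap\{-Z_1(n)-Z_k(n)\le3\eta/2\text{ for all } n\le N\}$$

has probability tending to 1.

Suppose that $E\cap G$ occurs and $\log N>144$. While all systems have a common sample size $n\le L$, we have $3\delta\sqrt n\le6\eta/\sqrt{\log N}<\eta/2$, and so

$$\bar X_k-\bar X_1\le2\delta+\frac{3\eta}{2\sqrt n}<\frac{2\eta}{\sqrt n}-\delta.$$

System $k$ is therefore not selected in this phase. If the EP does not stop in this phase, some System $i$ is frozen. After the next batch, the interval $\bar X_j\pm w_j$ of every $j\ne i$ has half-width $\delta/2$ and lies in $[-3\delta,\delta]$. There are two cases.

- If $i<k$, then $\bar X_i-w_i>2\delta$, so the EP stops and selects $i$.
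- If $i=k$, then $\bar X_k+w_k<-4\delta$, so the leader is not $k$ and satisfies (3) against $k$. It also satisfies (3) against every other system, since the right side is then 0. The EP stops and selects this leader.

The selection is thus never good on $E\cap G$, and $\limsup\mathrm{PAC}\le1-\alpha$. Theorem 1 gives the matching lower bound. □

## 5 CONCLUSIONS

The validity of the EP, including the existence of its parameters, follows from a fourth-moment bound, a count of samples and inequality (4). No result on conditioned random walks or stochastic orders is needed. Proposition 1 shows that, in the worst case, the event $\{T\le\eta\}$ accounts asymptotically for all good selections. Any uniform improvement of the guarantee must therefore restrict the sampling rule, the batch sizes or the problem instances.
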